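# TRACKING A TIGHTLY FOLDED FAULT LINE

Claude

*Autonomous unpublished manuscript*

We determine the limits of fault-line tracking in a model where the line doubles back on itself many times. The response surface takes the known values ±1 on alternate stripes, whose boundaries are graphs with bounded second derivative and spacing between $w$ and $2w$. The design is Poisson with intensity $\nu$, and $w=\nu^{-a}$ is known, with $2/3<a<1$. The stripes are therefore narrower than the error with which even an isolated boundary can be estimated. One boundary is to be followed from a given starting point and approximate starting slope. Put $h=1/(\nu w)$. Up to logarithmic factors, the minimax uniform error is $h^2$. For methods that read responses only within distance $r$ of the boundary it is $h^{5/2}r^{-1/2}$ when $h^{5/3}\le r\le h$, and below $r=h^{5/3}$ no such method is uniformly consistent. The upper bounds allow independent, identically distributed errors with an exponential moment. The lower bounds hold even without noise.

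*AMS subject classifications.* Primary 62G08; secondary 62C20, 62H35.

*Key words and phrases.* Boundary estimation, edge detection, effective resistance, minimax lower bound, Poisson process, sequential method.

## 1. Introduction

Hall and Rau (2000) proposed estimating a fault line by following it from a starting point, using only data in a disc around the current position. With discs of radius $h$ their uniform error is $O(h^2)$. For a Poisson design of intensity $\nu$ this comes within a logarithmic factor of the optimal rate $\nu^{-2/3}$ [Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995)]. They gave two reasons, among others, for preferring tracking to a global search: little of the plane has to be examined, and a tracker is less easily confused by a line that doubles back.

In this paper we ask how far those two advantages can be had together. Existing theory does not address the question. Hall and Rau keep the surface fixed as $\nu$ increases, so their discs eventually meet only one pass of the line. The same is true, away from corners and vertices, of the extensions by Hall, Peng and Rau (2001) and Hall, Qiu and Rau (2008). Recent global methods, such as that of Kim and Ohn (2026), also treat a single smooth boundary.

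We let the passes be spaced a distance of order $w$ apart, where $w$ lies between $\nu^{-1}$ and $\nu^{-2/3}$. The gap between typical neighboring design points then spans many stripes. Nevertheless a given pass can be followed, and we find the minimax error to be $(\nu w)^{-2}$, up to logarithmic factors. The data needed for this accuracy lie as far from the curve as the *square root* of the error. Any narrower search loses a power of $\nu$, which we identify. Below a second threshold, no method can keep to the curve at all.

Several neighboring problems have been studied. In sequential design for an isolated boundary it pays to concentrate observations ever closer to the curve [Korostelev (1999), Hall and Molchanov (2003)]. Integral curves can be estimated when the direction field itself is observed [Koltchinskii, Sakhanenko and Cai (2007)]. Deformations of a random texture can be estimated from dense observations [Anderes and Stein (2008)]. We know of no earlier upper or lower bound for a boundary among stripes too narrow to be resolved.

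Our method borrows three ideas. The first is that unusually close pairs of design points carry information about a rough function; see, for example, Shen, Gao, Witten and Han (2020). The second is the correlation detector of motion due to Hassenstein and Reichardt (1956), of which our statistic (2.2) is a version. The third is the link between estimation from noisy differences and electrical resistance [Barooah and Hespanha (2007)]. The main work is in the lower bounds, which need a surface that is random at every scale between $w^{1/2}$ and $(\nu w)^{-1}$.

The model and the method are given in Section 2, the results in Section 3 and the proofs in Section 4.

## 2. Methodology

Let $\mathscr R=[-2,2]^2$, and let $\cdots<g_{-1}<g_0<g_1<\cdots$ be functions on $[-2,2]$. We call their graphs *passes*. They may be regarded as successive traverses of one fault line that turns, unobserved, outside $\mathscr R$. Put $N(x,y)=j$ when $g_j(x)\le y<g_{j+1}(x)$. At each design point $p=(x_p,y_p)$ there is a response

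$$Z_p=f(p)+\varepsilon_p,\qquad f=(-1)^N .$$

The pass $g_0$ goes through the origin, and we wish to estimate it on $[0,1]$. The idea is to estimate, without bias, the net number of passes crossed along a short path, and then to average over many paths.

Let $w$ be the nominal spacing of the passes, and put

$$h=(\nu w)^{-1},\qquad L=\log\nu,\qquad b=1/\lfloor (hL^2)^{-1}\rfloor,\qquad M=\lceil C_0b^2/w\rceil,\qquad s=b/M,$$

where $C_0$ is a large absolute constant. Thus $b\sim hL^2$, $sb\asymp w$ and $sb\le w/C_0$. Assign the design points independently and uniformly to three samples, called *pilot*, *even* and *odd*. A *vertex* in column $i$ is a point $(ib,jb^2)$ with $j$ an integer. An *edge* $e=(z,z')$ is directed from a vertex to one in the next column.

Given an edge $e$ and slopes $\theta,\theta'$, let $I_l=[x_z+ls,\,x_z+(l+1)s)$ for $0\le l\le M$. Let $\gamma$ be the line through $z$ with slope $\theta$ on $I_0$, the line through $z'$ with slope $\theta'$ on $I_M$, and the line of $e$ in between. Write $t_p=y_p-\gamma(x_p)$, and define

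$$\omega(p,q)=1\{0\le t_p\le b^2,\ \tfrac14w\le t_q-t_p\le \tfrac12w\}\sum_{l=0}^{M-1}\{1_{I_{l+1}}(x_p)-1_{I_l}(x_p)\}\,1_{I_l}(x_q), \tag{2.1}$$

$$T(e;\theta,\theta')=18\,(\nu sb)^{-2}\sum_{p,q}\omega(p,q)Z_pZ_q . \tag{2.2}$$

The sum in (2.2) is over pairs from one of the three samples.

To *test* an edge, compute (2.2) from the pilot sample with $\theta=\theta'$ equal to the slope of the edge. *Accept* the edge if $|T|\le5b^2$. At the origin we test the outgoing edges with slopes in $[-40b,40b]$. At a vertex reached by an accepted edge, we test the outgoing edges whose slopes are within $40b$ of the slope of that edge. Let $\theta_z$ be the least slope of an accepted edge leaving $z$. For accepted $e=(z,z')$, let $T_e=T(e;\theta_z,\theta_{z'})$, computed from the even or odd sample according to the column of $z$.

Consider a probability distribution on paths of accepted edges from $z$ to $z'$, and let $J_e$ be the probability that $e$ is used. Say that $z'$ is *linked* to $z$ if some such distribution has $\sum J_e^2\le L$. In that case take the $J$ that minimizes this sum, and put

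$$T(z,z')=\sum_e J_eT_e .$$

Now suppose responses may be read only within distance $r$ of $g_0$. Let $n=\lfloor\min(r,h)/(1000b^2)\rfloor$. We construct *anchors* $z_i$ in columns $in\le1/b$, starting with $z_0=(0,0)$ and $\widehat\Phi_0=0$. Among the vertices in column $(i+1)n$ that are linked to $z_i$, let $z_{i+1}$ be the lowest if $\widehat\Phi_i>0$, and the highest otherwise. Put $\widehat\Phi_{i+1}=\widehat\Phi_i+T(z_i,z_{i+1})$.

Finally, for $1\le j\le1/b$ let $i=\max(0,\lfloor j/n\rfloor-9)$. Among vertices $z$ in column $j$ linked to $z_i$, choose one minimizing $|\widehat\Phi_i+T(z_i,z)|$. The estimator $\hat g$ is the polygon through the origin and these vertices. The search from each anchor extends over at most $10n+1$ columns. If a required vertex or edge does not exist, we stop and put $\hat g=0$.

## 3. Theoretical properties

Our condition on the response surface, $(\mathrm C_{\rm rs})$, is as follows. We have $w=\nu^{-a}$ for a fixed, known $a\in(\frac23,1)$. Each $g_j$ is differentiable, and

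$$|g_j'(x)-g_j'(x')|\le|x-x'|,\qquad w\le g_{j+1}-g_j\le2w,\qquad g_0(0)=0,\qquad |g_0'(0)|\le h .$$

Let $\mathscr F$ be the class of such sequences $(g_j)$. Note that $h=\nu^{a-1}$ and $w/h^2=\nu^{2-3a}$ both decrease polynomially.

Condition $(\mathrm C_{\rm pp})$ is that the design is a homogeneous Poisson process of intensity $\nu$ in $\mathscr R$. Condition $(\mathrm C_{\rm err})$ is that, given the design, the errors are independent with a fixed common distribution, having zero mean and a finite moment generating function near the origin. They may vanish identically.

A *procedure* is given all the design points. It reads responses one at a time, choosing each in the light of those already seen and possibly at random, and then reports a function $\hat g$. It *succeeds* with corridor $r\in(0,\infty]$ and error $\delta$ if

$$\sup_{0\le x\le1}|\hat g(x)-g_0(x)|\le\delta\quad\text{and}\quad |y_p-g_0(x_p)|\le r\ \text{ for every response } Z_p \text{ that it reads.}$$

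Let $\pi_\nu(r,\delta)$ be the supremum over procedures of the infimum over $\mathscr F$ of the probability of success. The case $r=\infty$ covers all estimators. Define

$$\delta(r)=h^2+h^{5/2}r^{-1/2}.$$

**THEOREM.** *Assume $(\mathrm C_{\rm rs})$, $(\mathrm C_{\rm pp})$ and $(\mathrm C_{\rm err})$. Let $r=r(\nu)$ and $\nu\to\infty$.*

(i) *If $r\ge L^4h^{5/3}$, the procedure of Section 2 succeeds with corridor $r$ and error $L^6\delta(r)$ with probability $1-O(\nu^{-2})$, uniformly over $\mathscr F$.*

(ii) *If $r\ge h^{5/3}$, then $\limsup\pi_\nu\{r,L^{-41}\delta(r)\}\le\frac12$.*

(iii) *If $r\le L^{-28}h^{5/3}$, then $\limsup\pi_\nu(r,\frac1{40})\le\frac12$.*

**COROLLARY.** *Under the same conditions, and up to logarithmic factors, the minimax uniform rate over all estimators is $(\nu w)^{-2}$. For corridor $r=h^c$ the rate is as follows.*

| Corridor exponent | Minimax rate |
|---|---|
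| $c\le1$ | $h^2$ |
| $1\le c<5/3$ | $h^{(5-c)/2}$ |
| $c>5/3$ | no uniformly consistent procedure |

REMARK 3.1 (Comparison with an isolated fault line). As $a$ decreases to $2/3$, the optimal error and the corridor needed for it approach $\nu^{-2/3}$ and $\nu^{-1/3}$. These are the error and the bandwidth of Hall and Rau (2000). On $\mathscr F$, their relation between search radius $h$ and error $h^2$ cannot be improved by any power of $\nu$ at the optimal rate. A corridor of width $\nu^{-1/3}$ is polynomially suboptimal for every $a$ in our range, and for $a>4/5$ it rules out consistency. None of this conflicts with their theorem, which concerns a fixed surface.

REMARK 3.2 (Scope of the lower bounds). Parts (ii) and (iii) restrict only where responses are read. The procedure may read every response in the corridor, retrace its steps and use unlimited computation. The bounds persist in any larger model, for example one with unknown smooth heights on the stripes.

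REMARK 3.3 (Scope of the upper bound). Part (i) uses the known heights, the Poisson design and both bounds on the spacing. The error $h^2$ is much larger than $w$, so $\hat g$ may be many stripes away from $g_0$. It is the bound $g_{j+1}-g_j\le 2w$ that stops such a slip from growing. We have not tried to optimize the powers of $L$.

## 4. Proof of the theorem

### 4.1. Intuitive outline

Inside a box of length $\lambda$ and height $\lambda^2$, aligned with the passes, slopes can vary by order $\lambda$. Two responses have a predictable relationship only if their design points are within about $w/\lambda$ along the box and $w$ across it. The expected number of such pairs in the box is of order $\nu^2\lambda^3\cdot w^2/\lambda=(\lambda/h)^2$. Hence $h$ is the smallest scale at which anything can be learned. A box of that scale measures displacement across the stripes with an error of order $h^2$.

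Only displacements are measured, so these errors accumulate. The corridor is a network of boxes, $1/h$ long and $r/h^2$ wide. Its electrical resistance is about $1+h/r$, which suggests the error $h^2(1+h/r)^{1/2}\asymp\delta(r)$. When $r<h^{5/3}$ this exceeds $r$, and the tracker leaves the corridor.

For the lower bounds we must show that distant pairs and larger groups of points are of no further help. We perturb the stripes at all dyadic scales up to nearly $h$, and prove that the data in each box then look almost like coin tosses. The data in the whole corridor do not. We therefore also prove an approximate Markov property, which allows information to be added up box by box.

Below, $\nu$ is large, and $C,c$ denote positive constants depending at most on $a$ and the error distribution.

### 4.2. Details for part (i)

Write $\|X\|=(E|X|^L)^{1/L}$, so that $P(|X|>e^5\|X\|)\le\nu^{-5}$. We use two standard inequalities:

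$$\Big\|\sum X_i\Big\|\le CL\Big\{\Big(\sum EX_i^2\Big)^{1/2}+\Big(\sum E|X_i|^L\Big)^{1/L}\Big\}, \tag{4.1}$$

$$\Big\|\sum X_i\Big\|^2\le L\sum\|X_i\|^2 . \tag{4.2}$$

The first holds for independent centered variables [Johnson, Schechtman and Zinn (1985)], and the second for martingale differences [Rio (2009)].

We consider only vertices with $0\le x\le1+b$ and $|y|\le1$. There are fewer than $\nu$ of them. The restriction on $y$ has no effect, since $|g_0|\le0.6$ over this range of $x$ and all vertices that we use lie within $o(1)$ of $g_0$.

*Step 1: Geometry.* Let $G(x,jw)=g_j(x)$, and interpolate linearly in the second argument. Let $u(x,\cdot)$ be the inverse of $G(x,\cdot)$. Then $N=\lfloor u/w\rfloor$, $1\le\partial_tG(x,t)\le2$, and $G_x$ is 1-Lipschitz in $x$.

If $0\le t-t'\le Kb^2$, the function $G(\cdot,t)-G(\cdot,t')$ oscillates by at most $Kb^2$ and has a 2-Lipschitz derivative. Taylor expansion over length $b$ gives

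$$|G_x(x,t)-G_x(x,t')|\le(K+1)b. \tag{4.3}$$

Put $\vartheta(z)=G_x\{x_z,u(z)\}$. For $e=(z,z')$, let

$$\rho(e)=|u(z')-u(z)|/b^2,\qquad \alpha(e)=|\text{slope}(e)-\vartheta(z)|/b .$$

Taylor expansion and (4.3) yield

$$\rho\le\alpha+\tfrac12,\qquad \alpha\le2\rho+\tfrac12,\qquad |\vartheta(z')-\vartheta(z)|\le(\rho+2)b. \tag{4.4}$$

Call $e$ *tame* if $\alpha(e)\le70$.

*Step 2: One edge.* Define

$$\Phi(z,\theta)=\frac{w}{sb^2}\int_0^s\!\!\int_0^{b^2}N(x_z+x,\ y_z+\theta x+t)\,dt\,dx .$$

Let $e$ be tame, and let $\theta,\theta'$ be within $40b$ of its slope. Since $sb\le w/C_0$,

$$-2w\le\Phi(z,\theta)-u(z)\le b^2+w, \tag{4.5}$$

and likewise at $z'$. We claim that $T=T(e;\theta,\theta')$ satisfies

$$ET=\Phi(z',\theta')-\Phi(z,\theta),\qquad \|T-ET\|\le Cb^2/L. \tag{4.6}$$

By (4.3), passes within $3b^2$ of the line of $e$ have slopes within an absolute constant multiple of $b$ of its slope. For $C_0$ large, each corresponding $g_j-\gamma$ therefore oscillates by at most $w/8$ on $I_l\cup I_{l+1}$. Suppose $\omega(p,q)\ne0$ and $N(p)=j$. Since $w/4\le t_q-t_p\le w/2$, we get

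$$g_j(x_q)<y_q<g_{j+1}(x_q)+5w/8 .$$

Thus $N(q)-N(p)\in\{0,1\}$, and so

$$f(p)f(q)=1+2N(p)-2N(q).$$

For each $q$ we have $\int\omega(p,q)\,dp=0$. Only the term $2N(p)$ therefore contributes to $\iint\omega(p,q)f(p)f(q)\,dp\,dq$. Integration over $q$ gives a factor $sw/4$, and the sum over $l$ telescopes. The integral equals $\frac12s^2b^2\{\Phi(z',\theta')-\Phi(z,\theta)\}$. As each sample has intensity $\nu/3$, the first part of (4.6) follows.

For the second part, use the area-preserving coordinates $(x,t)$ and divide the range of $p$ into $n_1\asymp b^3/(sw)$ boxes of size $s\times w$. Each has mean count $\mu_1=\nu sw/3=o(1)$, and $n_1\mu_1^2\asymp(b/h)^2$.

Let $X_i$ be the part of the sum in (2.2) with $p$ in box $i$. It depends on at most nine adjacent boxes, and vanishes unless they contain at least two points. It is bounded by the square of $\sum|Z_p|$ over those boxes, and this last sum has a bounded exponential moment. Hence $EX_i^2\le C\mu_1^2$ and $\|X_i\|\le CL^2$. Split the $X_i$ into boundedly many families of independent variables and apply (4.1). Since $(\nu sb)^{-2}\asymp h^2$,

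$$\|T-ET\|\le Ch^2L(b/h+L^2)\le Cb^2/L .$$

*Step 3: Accepted edges.* By (4.5) and (4.6), with probability $1-O(\nu^{-4})$ the pilot statistic of every tame edge is within $2b^2$ of $u(z')-u(z)$. From now on we condition on a pilot sample with this property.

Let $\Gamma$ be the set of tame edges that would pass the test. It contains every edge with $\rho\le3$. Its members have $\rho\le7$, and hence $\alpha\le14.5$. By (4.4), the slope of an edge of $\Gamma$ is within $23.5b$ of $\vartheta$ at its endpoint. The edges tested at that endpoint are therefore tame, and include all edges of $\Gamma$ leaving it. The same holds at the origin.

It follows that the search finds exactly the edges of $\Gamma$ leaving each vertex it explores. The slopes $\theta_z$, the linked pairs and the weights $J$ are thus determined by $\Gamma$, whatever the even and odd samples may be. Also, $\theta_z$ and $\theta_{z'}$ are within $38b$ of the slope of any $(z,z')\in\Gamma$, so (4.6) applies to $T_e$. Write $\Phi(z)=\Phi(z,\theta_z)$.

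Next we show that

$$z' \text{ is linked to } z \text{ if it lies } m\ge1 \text{ columns later and } |u(z')-u(z)|\le mb^2. \tag{4.7}$$

Let $U$ be uniform on $[0,1]$. In the $i$th column after $z$, for $0\le i\le m$, take the vertex nearest the point at which $u$ equals

$$u(z)+(i/m)\{u(z')-u(z)\}+Ub^2\min(i,m-i).$$

Every edge of this random path has $\rho\le3$, and so belongs to $\Gamma$. A given vertex is used at step $i$ with probability at most $1/\max\{1,\min(i,m-i)\}$. Hence $\sum J_e^2\le3+2\log m\le L$, because $m\le\nu^{1/3}$. This proves (4.7).

Statistics $T_e$ from different columns use disjoint data. So do those from the same column whose initial vertices are more than $C$ rows apart. Each vertex has boundedly many outgoing edges in $\Gamma$. The $T_e$ therefore split into boundedly many independent families, and (4.2) and (4.6) give, for each linked pair,

$$ET(z,z')=\Phi(z')-\Phi(z),\qquad \|T(z,z')-ET(z,z')\|\le Cb^2. \tag{4.8}$$

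With probability $1-O(\nu^{-3})$, all the differences $T(z,z')-ET(z,z')$ are at most $Cb^2$ in absolute value.

*Step 4: The anchors.* We may assume $r\le h$, since $\delta(h)\le2\delta(r)$ for $r>h$. Stop the anchors at the first $i$ with $|u(z_i)|>8nb^2$.

The choice of $z_{i+1}$ depends only on those $T_e$ that start before column $in$, whereas $T(z_i,z_{i+1})$ involves only later ones. So the stopped sequence $\widehat\Phi_i-\Phi(z_i)+\Phi(z_0)$ is a martingale, with at most $1/(nb)$ increments. By (4.2), (4.5) and (4.8), with probability $1-O(\nu^{-4})$ we have, up to the stopping time,

$$|\widehat\Phi_i-u(z_i)|\le\epsilon:=Cb^2\{L/(nb)\}^{1/2}\le CL^{11/2}h^{5/2}r^{-1/2}.$$

Since $r\ge L^4h^{5/3}$, we have $\epsilon=o(nb^2)$.

If $\widehat\Phi_i>0$, then $u(z_i)>-nb^2$. Moreover $-7nb^2\le u(z_{i+1})-u(z_i)\le0$, by the bound $\rho\le7$ and (4.7). The other case is symmetric. By induction $|u(z_i)|\le8nb^2$ for every $i$, and stopping never occurs. Every vertex explored has $|u|\le80nb^2$. Every response read is therefore within $160nb^2+Cb^2\le r$ of $g_0$.

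In column $j$, the vertex nearest $g_0$ has $|u|\le b^2/2$. By (4.7) it is linked to the anchor $z_i$ used for that column. For every linked $z$, the quantity $\widehat\Phi_i+T(z_i,z)$ is within $C\epsilon$ of $u(z)$. The chosen vertex thus has $|u|\le C\epsilon$, and is within $C\epsilon$ of $g_0$. Linear interpolation adds at most $b^2/8$. This proves (i).

### 4.3. Details for parts (ii) and (iii)

We may take the errors to be zero, since a procedure can add noise itself. The notation of Section 4.2 is not carried over. Distances in $\mathbb R^2$ and $\mathbb Z^2$ are in the maximum norm, and $|\cdot|$ denotes area or cardinality.

*Step 1: A random surface.* Put

$$w_1=3w/2,\qquad \lambda_0=L^2w_1^{1/2},\qquad \lambda_j=2^j\lambda_0 .$$

Let $k$ be the largest integer with $\lambda_k\le hL^{-14}$, and write $\lambda=\lambda_k$. Then $k\le L$ and $\lambda\asymp hL^{-14}$. Both $\nu\lambda_0^3$ and $w/\lambda^2$ decrease polynomially.

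Take a Poisson process of intensity $L^2$ in $\mathbb R^2$. Delete every point that has more than $100L^2$ points, counting itself, within distance 4. At most $100L^2$ survivors then lie within distance 2 of any location. Call a location *covered* if a survivor lies within distance $\frac12$ of it. A given location is covered except with probability $e^{-cL^2}$. Indeed, it suffices that the unit square centered there is occupied, and that the concentric square of side 9 has at most $100L^2$ points.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$, equal to 1 on $[-1,1]^2$ and supported in $(-2,2)^2$. For each $0\le j\le k$, use an independent copy of the survivors $\sigma$, with independent marks $U_\sigma$, to define

$$\zeta_0(z)=\sum_\sigma U_\sigma\,\chi(z-\sigma),\qquad \zeta_j(z)=\sum_\sigma U_\sigma\,(z^{(1)}-\sigma^{(1)})\,\chi(z-\sigma)\quad(j\ge1).$$

The superscript denotes the first coordinate. The marks are uniform on $\{0,1\}$ for $j=0$, and uniform on $[0,1]$ otherwise. Each field is stationary, and its derivatives of order at most 2 are bounded by $CL^2$. Its value at $z$, and whether $z$ is covered, depend only on marked points within distance 6.

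Let $S$ be the centered cubic B-spline. It is supported on $[-2,2]$, with $\sum_iS(t-i)=1$ and $\sum_i iS(t-i)=t$. Let $V_{il}$ be independent variables with a fixed density $\psi$, whose square root is smooth and compactly supported. Finally, let $H$ be a nonrandom function, the *signal*, with

$$H(0,0)=0,\qquad |\partial_x^i\partial_y^lH|\le CL^{-1}\lambda^{2-i-2l}\quad(1\le i+l\le2). \tag{4.9}$$

For $p=(x,y)$ define

$$u_k(p)=y-H(p)+L^{-2}\lambda^2\sum_{i,l}V_{il}\,S(x/\lambda-i)\,S(y/\lambda^2-l),$$

and then, for $j=k,\dots,0$,

$$z_j(p)=\big(x/\lambda_j,\ u_j(p)/\lambda_j^2\big),\qquad u_{j-1}(p)=u_j(p)+L^{-4}\lambda_j^2\,\zeta_j\{z_j(p)\}.$$

The passes are the curves on which $u_{-1}\in w_1\mathbb Z$, and $f=(-1)^{\lfloor u_{-1}/w_1\rfloor}$.

We check $(\mathrm C_{\rm rs})$. Write $u_{j-1}=u_j+\xi(x,u_j)$, where $|\partial_x^i\partial_u^l\xi|\le CL^{-2}\lambda_j^{2-i-2l}$. Then $\partial_yu_j=1+O(L^{-1})$ for all $j$, so the spacings lie in $[w,2w]$. Let $v_j(x)$ be the value of $u_j$ along a pass. Then $v_{-1}$ is constant, and

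$$v_{j-1}'=(1+\xi_u)v_j'+\xi_x,\qquad v_{j-1}''=(1+\xi_u)v_j''+\xi_{xx}+2\xi_{xu}v_j'+\xi_{uu}(v_j')^2 .$$

By induction, $|v_j'|\le CL^{-2}\lambda_j$ and $|v_j''|\le C(j+1)L^{-2}$. One more such calculation, using (4.9), gives $|g'|\le C\lambda/L$ and $|g''|\le C/L$ for each pass.

To put a pass through the origin, add to $u_{-1}$ the term $\beta\chi[x/\lambda_0,\{u_{-1}-u_{-1}(0,0)\}/\lambda_0^2]$. Here $|\beta|\le w_1$ is chosen to make the value at the origin a multiple of $2w_1$. This term obeys the same bounds as level 0. Calling the pass through the origin $g_0$, we obtain a member of $\mathscr F$ with

$$|g_0(x)-H\{x,g_0(x)\}|\le CL^{-2}\lambda^2 . \tag{4.10}$$

The adjustment changes $f$ on a set of area $O(\lambda_0^3)$, which with probability $1-o(1)$ contains no design point.

Let $f^*(p)$ be the unadjusted $f(p)$ if $z_0(p)$ is covered at level 0, and zero otherwise. Let $P_H$ be the law of the design together with responses $Z_p=\pm1$ that, given the fields, are independent with means $f^*(p)$. Since $\nu e^{-cL^2}\to0$, the law of the actual data is within $o(1)$ of $P_H$ in total variation. We work with $P_H$ from now on.

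*Step 2: A second-moment bound.* Put $m(p_1,\dots,p_n)=E\prod f^*(p_i)$ and $\mu=\nu L^6$. We prove that for every measurable $\mathscr V\subset\mathscr R$,

$$\sum_{n\ge0}\frac{\mu^n}{n!}\int_{\mathscr V^n}m^2\le\exp\big(CL^{-3}|\mathscr V|/\lambda^3\big). \tag{4.11}$$

Write $m^2=E\{m(\cdot\,|u_0)\,m(\cdot\,|u_0')\}$, where $u_0'$ is an independent copy of the function $u_0$. Given $u_0$, join two of the points $p_i$ if their positions $z_0$ are within distance 12.

If $p_i$ is isolated, then $f^*(p_i)$ is independent of the other factors. It also has mean zero, because switching the mark of a covering survivor changes $u_{-1}(p_i)$ by exactly $w_1$. Thus $|m(\cdot\,|u_0)|$ is at most the indicator that no point is isolated.

For $v\in\mathbb Z^2$, let $\mathscr D_v$ be the set of $p\in\mathscr V$ with $z_0(p)$ within 13 of $v$. Let $\eta_v$ be independent, equal to 2 or $-1$ with probabilities $\frac13$ and $\frac23$. Then $E\eta_v=0$, and $E\eta_v^n\ge1$ for $n\ge2$. A finite graph without isolated vertices can be partitioned into stars having at least two vertices each, and every such star lies in some $\mathscr D_v$. Therefore

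$$|m(p_1,\dots,p_n|u_0)|\le E_\eta\prod_i\sum_v\eta_v1_{\mathscr D_v}(p_i),$$

since all terms in the expansion of the right side are nonnegative.

Do the same for $u_0'$, and sum over $n$. The left side of (4.11) is then at most $E\exp(\eta^{\mathsf T}\mathbf M\eta')$, where $\mathbf M_{vv'}=\mu|\mathscr D_v\cap\mathscr D'_{v'}|$. The row and column sums of $\mathbf M$ are $O(\mu\lambda_0^3)=o(1)$, so its singular values $\varsigma_i$ are uniformly $o(1)$. Hoeffding's lemma allows us to replace first $\eta$ and then $\eta'$ by independent $N(0,9/4)$ variables. This gives

$$E_{\eta,\eta'}\exp(\eta^{\mathsf T}\mathbf M\eta')\le\prod_i\big(1-\tfrac{81}{16}\varsigma_i^2\big)^{-1/2}\le\exp\Big(3\sum\mathbf M_{vv'}^2\Big)\le e^{W_0},$$

where

$$W_0=C_1\mu^2\iint_{\mathscr V^2}1\{p\approx q\}\,1\{p\approx'q\}\,dp\,dq .$$

Here $C_1$ is an absolute constant, $p\approx q$ means that $z_0(p)$ and $z_0(q)$ are within distance 26, and $\approx'$ refers to the copy.

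We now fix the copy and integrate out $\zeta_1,\dots,\zeta_k$ in turn. Let $\mathscr A_j$ be the $\sigma$-field generated by the copy, the $V_{il}$ and $\zeta_{j+1},\dots,\zeta_k$. Put $W_j=E(W_0|\mathscr A_j)$. By stationarity,

$$P(p\approx q\,|\,\mathscr A_j)=K_j\{x_q-x_p,\ u_j(q)-u_j(p)\}$$

for a nonrandom function $K_j(s,t)$. It vanishes unless $|s|\le26\lambda_0$ and $|t|\le26\lambda_0^2+CL^{-2}\lambda_j^2$. Since $\partial u_0/\partial u_j=1+O(L^{-1})$, we also have $\int K_j(s,t)\,dt\le C\lambda_0^2$. We claim that

$$K_j(s,t)\le\min\{1,\ CL^4\lambda_0^2/(\lambda_j|s|)\}. \tag{4.12}$$

For $j<6$ this follows from the bound on $|s|$. For $j\ge6$ we may assume that $z_j(p)$ and $z_j(q)$ are within $\frac12$ of each other. If $z_j(p)$ is covered by $\sigma$, then both lie where $\chi(\cdot-\sigma)=1$. In that case $u_{j-1}(q)-u_{j-1}(p)$ equals $L^{-4}\lambda_jsU_\sigma$ plus terms not involving $U_\sigma$. Integrating $K_{j-1}$ over $U_\sigma$ gives (4.12). The probability $e^{-cL^2}$ of being uncovered is negligible beside the right side.

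For fixed $p$ and $x_q$, the relation $p\approx'q$ confines $y_q$ to an interval of length $C\lambda_0^2$. Integrate (4.12) over $|s|\le26\lambda_0$. The contribution to $W_j$ from $p$ in any set $\mathscr V'$ is then at most

$$C\mu^2L^5\lambda_0^4|\mathscr V'|/\lambda_j\le CL^{25}|\mathscr V'|/(h^2\lambda_j)\le CL^{-3}|\mathscr V'|/(\lambda^2\lambda_j). \tag{4.13}$$

Condition on $\mathscr A_j$, and write $W_{j-1}=\sum X_v$ according to the unit square that contains $z_j(p)$. Each square corresponds to an area of at most $2\lambda_j^3$, so $0\le X_v\le CL^{-3}$ by (4.13). Each $X_v$ depends on $\zeta_j$ only within a bounded distance of its square. The $X_v$ therefore split into a bounded number $C_2$ of independent families. For $0\le t\le2$, Hölder's inequality gives

$$\log E(e^{tW_{j-1}}|\mathscr A_j)\le C_2^{-1}\sum_vE(e^{C_2tX_v}-1\,|\,\mathscr A_j)\le t(1+CL^{-3})W_j .$$

Since $k\le L$, iteration yields $Ee^{W_0}\le Ee^{2W_k}$. Now (4.11) follows from (4.13) with $j=k$.

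*Step 3: From local to global comparisons.* Tile the plane by rectangles of size $20\lambda\times20\lambda^2$, indexed by $\mathbb Z^2$. Their intersections with an observation region $\mathscr V\subset\mathscr R$ will be called *cells*. There are fewer than $\nu$ cells. Two cells *touch* if their indices are within distance 1.

Let $Q$ be the law under which the design is Poisson and the responses are independent fair signs. For a set $X$ of cells, put

$$A_X=\sum_{\mathscr S}m(\mathscr S)\prod_{p\in\mathscr S}Z_p,$$

summed over sets $\mathscr S$ of design points that occupy exactly the cells of $X$. In particular $A_\emptyset=1$. On the data in $X$, the density of $P_H$ with respect to $Q$ is $\Lambda_X=\sum_{Y\subset X}A_Y$.

The $A_X$ are orthogonal under $Q$. Each $\mathscr S$ in the sum has at least $|X|$ points, so (4.11) implies

$$E_QA_X^2\le L^{-6|X|}\exp(CL^{-3}|X|)\le(2L^{-6})^{|X|}. \tag{4.14}$$

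Moreover,

$$A_{X\cup Y}=A_XA_Y\quad\text{if no cell of } X \text{ touches a cell of } Y. \tag{4.15}$$

To see this, express the marked points of every level in the unscaled coordinates $(x,u)$. Then $f^*(p)$ depends only on those within $6\lambda$ horizontally and $7\lambda^2$ vertically of $(x_p,\,y_p-H(p))$, and on the $V_{il}$ with $(i,l)$ within 2 of $(x_p/\lambda,\,y_p/\lambda^2)$. By (4.9), these nonrandom windows are disjoint for points in cells that do not touch.

Let the *block* $\mathscr B_v$ consist of the cells within distance $L$ of cell $v$. For two signals $H,H'$, with densities $\Lambda,\Lambda'$, put

$$D_v=E_Q\big\{\Lambda_{\mathscr B_v}^{1/2}-(\Lambda'_{\mathscr B_v})^{1/2}\big\}^2 .$$

**LEMMA.** *If $\sum_vD_v\to0$, then the total variation distance between $P_H$ and $P_{H'}$, restricted to the data in $\mathscr V$, tends to zero.*

The proof derives an approximate Markov property by expanding about pure noise. That strategy has been used for noisy circuits by Zhang, Lee, Jiang and Gopalakrishnan (2025). Here only the mean-square bound (4.14) is available. The last part of the proof is a standard Hellinger argument; compare Kabanov, Liptser and Shiryaev (1986).

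PROOF. Order the cells. For a cell $v$, let $F$ be the set of earlier cells and let $B=F\cap\mathscr B_v$. Expand

$$\Delta=\Lambda_{F\cup v}\Lambda_B-\Lambda_F\Lambda_{B\cup v}$$

into products $A_XA_Y$. Those with $v\notin X\cup Y$ cancel. Group the rest by the connected component $\mathscr T$ of $X\cup Y$ that contains $v$. Let $\mathscr T^+$ be the set of cells in or touching $\mathscr T$. By (4.15),

$$\Delta=\sum_{\mathscr T}\beta_{\mathscr T}\,\Lambda_{F\setminus\mathscr T^+}\,\Lambda_{B\setminus\mathscr T^+},$$

where $\beta_{\mathscr T}$ is a signed sum of at most $3^{|\mathscr T|}$ products $A_XA_Y$ with $X\cup Y=\mathscr T$.

If $\mathscr T\subset B\cup v$, interchanging $X$ and $Y$ shows that $\beta_{\mathscr T}=0$. Otherwise $|\mathscr T|>L$. By (4.14) and the Cauchy–Schwarz inequality, $E_Q|\beta_{\mathscr T}|\le(CL^{-3})^{|\mathscr T|}$. Under $Q$, the two densities are independent of $\beta_{\mathscr T}$. They are nonnegative, and

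$$E_Q(\Lambda_{F\setminus\mathscr T^+}\Lambda_{B\setminus\mathscr T^+})=E_Q\Lambda_{B\setminus\mathscr T^+}^2\le(1+2L^{-6})^{|B|}\le2 .$$

At most $C^n$ connected sets of size $n$ contain $v$. Hence

$$E_Q|\Delta|\le2\sum_{n>L}(CL^{-3})^n\le\nu^{-10}.$$

Let $\kappa_v=\Lambda_{B\cup v}/\Lambda_B$, with $\kappa_v=1$ when $\Lambda_B=0$. This is a conditional density for cell $v$. Treating separately the cases $\Lambda_B>\nu^{-5}$ and $\Lambda_B\le\nu^{-5}$, we obtain

$$E_Q|\Lambda_{F\cup v}-\Lambda_F\kappa_v|\le\nu^5E_Q|\Delta|+2E_Q(\Lambda_B;\ \Lambda_B\le\nu^{-5})\le3\nu^{-5}.$$

By telescoping, $P_H$ is within $o(1)$ of the law $\widetilde P$ with density $\prod\kappa_v$. Define $\kappa_v'$ and $\widetilde P'$ in the same way from $H'$.

Let $d_v$ be the integral of $\{\kappa_v^{1/2}-(\kappa_v')^{1/2}\}^2$ over the data in cell $v$, with respect to $Q$. It is a function of earlier cells. The triangle inequality, and the fact that Hellinger distance decreases on taking marginals, give $E_{P_H}d_v\le4D_v$. Thus $\sum d_v\to0$ in $\widetilde P$-probability.

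Fix $\epsilon\in(0,1)$. Let $\widetilde P''$ use the conditional densities $\kappa_v'$ as long as $\sum_{v'\le v}d_{v'}\le\epsilon$, and $\kappa_v$ afterwards. The product of the conditional affinities between $\widetilde P$ and $\widetilde P''$ is always at least $1-\epsilon/2$. The square root of their likelihood ratio, divided by this product, has $\widetilde P$-mean 1. Their affinity is therefore at least $1-\epsilon/2$, and their total variation distance is at most $\epsilon^{1/2}$.

Finally, $\widetilde P''$ and $\widetilde P'$ agree on the event $\{\sum d_v\le\epsilon\}$. So $\widetilde P$ and $\widetilde P'$ are within $2\epsilon^{1/2}+o(1)$ of each other. Let $\epsilon\to0$. $\square$

*Step 4: Two undetectable signals.* We compare each of the following with the zero signal.

(a) *A bump.* Let $H=L^{-1}\lambda^2\chi\{(x-\frac12)/\lambda,\ y/\lambda^2\}$ and $\mathscr V=\mathscr R$. Then $D_v=0$ except for the $O(L^2)$ blocks that meet the support of $H$. For those, (4.14) gives

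$$D_v\le2E_Q(\Lambda_{\mathscr B_v}-1)^2+2E_Q(\Lambda'_{\mathscr B_v}-1)^2\le CL^{-4}.$$

The lemma therefore applies.

(b) *A shear.* Let $H=\tau x$, and let $\mathscr V$ lie in the strip $|y|\le R$, where

$$0\le\tau\le\lambda/L,\qquad R\ge\lambda^2,\qquad R\tau^2\le L^{-9}\lambda^5. \tag{4.16}$$

Fix a block and an abscissa $x_0$ in it. Only $O(L^2)$ of the $V_{il}$ affect the block. Since the splines reproduce linear functions, the term $\tau(x-x_0)$ can be absorbed there by shifting each of these variables by $O(L^3\tau/\lambda)$. On the block, the squared Hellinger distance between the signal $\tau x$ and the constant signal $\tau x_0$ is thus at most $CL^8\tau^2/\lambda^2$.

It remains to remove the constant. Let $\varphi(t)$ be the probability of a given event in the block when $H\equiv t$. The fields $\zeta_j$ are stationary, and adding $2w_1$ to $u_{-1}$ does not alter $f$. So $\varphi$ has period $2w_1=3w$.

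On the other hand, the constant $t$ can be absorbed by shifting each relevant $V_{il}$ by $tL^2/\lambda^2$. Differentiating their joint density gives $|\varphi^{(n)}|\le C_n(L^4/\lambda^2)^n$ for every fixed $n$. Each derivative of a periodic function vanishes somewhere in each period. Consequently

$$|\varphi(t)-\varphi(0)|\le C_n(3wL^4/\lambda^2)^n\le\nu^{-2},$$

uniformly in $t$ and in the event, if $n=n(a)$ is large enough.

There are $O(R/\lambda^3)$ cells. Hence $\sum D_v\le CL^8R\tau^2/\lambda^5+O(\nu^{-1})\to0$, and the lemma applies again.

*Step 5: Conclusion.* In each case below, a successful procedure correctly identifies which of two priors generated the surface, using only the data in $\mathscr V$ and independent randomness. (Design points outside $\mathscr V$ count as independent randomness.) By Step 4, the two average probabilities of success then sum to at most $1+o(1)$. This gives $\limsup\pi_\nu\le\frac12$.

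For (ii), put $\tau=L^{-5}\lambda^{5/2}r^{-1/2}$, so that $\tau\le h^{5/3}\le r$.

If $\tau<\lambda^2/L$, use the bump. By (4.10), the values of $g_0(\frac12)$ under the two priors are $o(\lambda^2/L)$ and $\{1+o(1)\}\lambda^2/L$.

If $\tau\ge\lambda^2/L$, use the shear with $\mathscr V=\mathscr R\cap\{|y|\le4r\}$. Then (4.16) holds, and both corridors lie in $\mathscr V$, so we may halt the procedure if it asks for any other response. The values of $g_0(1)$ are $o(\tau)$ and $\{1+o(1)\}\tau$.

In either case, success with error $\frac13\max(\tau,\lambda^2/L)$ identifies the prior. Since $\lambda\asymp hL^{-14}$, this error exceeds $L^{-41}\delta(r)$ for large $\nu$. Part (ii) follows.

For (iii), put $r_0=L^{-4}\lambda^{5/3}$, so that $r\le r_0$. Take

$$\tau=10r_0,\qquad \mathscr V=\{-2\le x\le\tfrac12,\ |y|\le25r_0\}.$$

Then (4.16) holds. Under the sheared prior, also add $\frac14(x-\frac12)_+^2$ to every pass. The surface remains in $\mathscr F$, and the data in $\mathscr V$ are unchanged.

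For $x\le\frac12$ both corridors lie in $\mathscr V$. For $x>\frac12$, (4.10) places one in $\{y\le2r_0\}$ and the other in $\{y\ge3r_0\}$. Run the procedure until it stops or first asks for a response outside $\mathscr V$. If it is successful and makes such a request, the location of the request identifies the prior. If it is successful and makes none, then $\hat g(1)$ identifies the prior, because the two values of $g_0(1)$ are $o(1)$ and $\frac1{16}+o(1)$, and the error is at most $\frac1{40}$. This proves (iii). $\square$

## REFERENCES

ANDERES, E. B. and STEIN, M. L. (2008). Estimating deformations of isotropic Gaussian random fields on the plane. *Ann. Statist.* **36** 719–741.

BAROOAH, P. and HESPANHA, J. P. (2007). Estimation on graphs from relative measurements. *IEEE Control Systems Magazine* **27**(4) 57–74.

HALL, P. and MOLCHANOV, I. (2003). Sequential methods for design-adaptive estimation of discontinuities in regression curves and surfaces. *Ann. Statist.* **31** 921–941.

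HALL, P., PENG, L. and RAU, C. (2001). Local likelihood tracking of fault lines and boundaries. *J. Roy. Statist. Soc. Ser. B* **63** 569–582.

HALL, P., QIU, P. and RAU, C. (2008). Tracking edges, corners and vertices in an image. *Scand. J. Statist.* **35** 1–17.

HALL, P. and RAU, C. (2000). Tracking a smooth fault line in a response surface. *Ann. Statist.* **28** 713–733.

HASSENSTEIN, B. and REICHARDT, W. (1956). Systemtheoretische Analyse der Zeit-, Reihenfolgen- und Vorzeichenauswertung bei der Bewegungsperzeption des Rüsselkäfers Chlorophanus. *Z. Naturforsch. B* **11** 513–524.

JOHNSON, W. B., SCHECHTMAN, G. and ZINN, J. (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* **13** 234–253.

KABANOV, YU. M., LIPTSER, R. SH. and SHIRYAEV, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* **71** 19–35.

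KIM, K. and OHN, I. (2026). Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.

KOLTCHINSKII, V., SAKHANENKO, L. and CAI, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. *Ann. Statist.* **35** 1576–1607.

KOROSTELEV, A. P. (1999). On minimax rates of convergence in image models under sequential design. *Statist. Probab. Lett.* **43** 369–375.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction. Lecture Notes in Statist.* **82**. Springer, Berlin.

MAMMEN, E. and TSYBAKOV, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* **23** 502–524.

RIO, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** 146–163.

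SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

ZHANG, Y. F., LEE, S., JIANG, L. and GOPALAKRISHNAN, S. (2025). Classically sampling noisy quantum circuits in quasi-polynomial time under approximate Markovianity. arXiv:2510.06324.
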